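# Calculating Productive Reactive Loops with Arden's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive contract describes a program by its assumptions, its quiescent observations, and its final observations. Foster, Ye, Cavalcanti, and Woodcock calculate the contract of a while loop from that of its body, provided that traces are finite sequences and the body is productive, meaning that its postcondition strictly extends the trace. We give a short proof of their theorem from the relational definitions. On healthy relations, the loop equation reduces to one linear equation whose coefficient is the guarded postcondition of the body, and Arden's rule solves it. No general fixed-point theorem or iteration law for contracts is needed. The invariant rule and the Kleene star form of productive loops follow as corollaries. The same equation also yields the contract of a loop without productivity, over any trace algebra, with one further conjunct in the precondition.

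## 1 Introduction

Reactive programs typically run in a loop, alternating between interaction and computation. Verifying them requires a usable description of such a loop, including its behaviour while it waits for the environment. Reactive contracts [3], formulated in the Unifying Theories of Programming (UTP) [4], provide a language for this. A contract $[P \mid Q \mid R]$ has a precondition $P$, a pericondition $Q$ for quiescent observations, and a postcondition $R$ for final ones.

The verification method of Foster, Ye, Cavalcanti, and Woodcock rests on a theorem that calculates these three relations for a while loop [1, Theorem 6.3]. It assumes finite traces and a productive body. From it they obtain their rule for reactive invariants, and with that rule they verify an unbounded buffer.

Their proof has four stages.

1. Productivity is shown to make the loop function guarded ([3] and [1, Theorem 6.1]).
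2. Hoare and He's theorem on guarded recursion [4, Theorem 8.1.13] replaces the weakest fixed-point by the strongest.
3. Continuity and Kleene's fixed-point theorem turn the latter into a star of contracts [1, Theorem 6.2].
4. That star is evaluated with the composition and iteration laws for contracts, in a Kleene algebra of healthy relations [1, Theorems 2.6, 3.2, 3.3].

The journal version [2, §6] takes the same route, and we know of no other published proof.

In this paper we replace these stages by two elementary lemmas, both proved in full. The first says that a healthy continuation affects only the postcondition part of a contract. It reduces the loop equation to
$$Y = B \lor A;Y, \qquad \text{where } A = b \land R$$
and $b$ is the loop condition. The second is Arden's rule [5]: since $A$ lengthens the trace, the solution is $A^\star;B$. The relation $B$ has three disjuncts, and distributing $A^\star$ over them gives the three parts of the loop's contract. Thus the proof never iterates a contract.

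We recall the definitions in §2 and prove the two lemmas in §3. The loop theorem and its corollaries are in §4. In §5, which the main proof does not need, we remove productivity. Related work is discussed in §6, and Appendix A unfolds the healthiness conditions.

## 2 Preliminaries

**Relations.** An observation gives values to Booleans $ok$ and $wait$, a trace $tr$, a state $st$, and further variables $r$. A relation is a predicate on an initial (unprimed) and a later (primed) observation. Except in §5, traces are finite sequences ordered by prefix. No finiteness is assumed of states, events, or nondeterminism.

We write $X \subseteq Y$ for universally closed implication, so that the refinement $Y \sqsubseteq X$ means $X \subseteq Y$. Relational composition $X;Y$ is associative and distributes over arbitrary disjunctions. Both $;$ and $\land$ bind more tightly than $\lor$. The conditional $X \lhd b \rhd Y$ is $(b \land X) \lor (\neg b \land Y)$. Throughout, the loop condition $b$ is a predicate on $st$.

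**Reactive Relations.** Let $\mathit{true}_r \triangleq (tr \le tr')$. A *reactive relation* implies $\mathit{true}_r$, depends on the traces only through $tt = tr' - tr$, and does not mention $ok, ok', wait, wait'$. We use the following operators:
$$\neg_r S \triangleq \mathit{true}_r \land \neg S, \qquad S \mathbin{\mathbf{wp}_r} P \triangleq \neg_r (S;\neg_r P),$$
$$\mathbb{I}_r \triangleq (tr' = tr \land st' = st \land r' = r), \qquad [b] \triangleq b \land \mathbb{I}_r, \qquad S^\star \triangleq \mathbb{I}_r \lor S \lor S^2 \lor \cdots$$
Reactive relations are closed under these operators, and under conjunction, disjunction, and composition. If $Y$ does not mention $ok$ or $wait$, then $\mathbb{I}_r;Y = Y$ and $[b];Y = b \land Y$.

**Reactive Contracts.** An observation is *divergent* ($\neg ok$), *quiescent*, or *running*. We abbreviate the last two cases by
$$qui \triangleq ok \land wait, \qquad run \triangleq ok \land \neg wait.$$
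From an observation that is not running, all healthy programs behave alike, namely as
$$\mathbf{Miracle} \triangleq (\neg ok \land \mathit{true}_r) \lor (qui \land qui' \land tr' = tr \land r' = r).$$

We treat the two theories of [1] together. These are **NSRD**, the normal stateful reactive designs, and its failures-divergences specialisation **NCSP**, in which $r$ is the refusal set $ref$. "Healthy" refers to whichever theory is chosen.

**Definition 2.1 (Contracts).** A *contract* is a relation
$$[P \mid Q \mid R] = \mathbf{Miracle} \lor \big(run \land (\neg_r P \lor (qui' \land Q) \lor (run' \land R))\big), \tag{1}$$
where $P$, $Q$, $R$ are reactive relations such that:

- (C1) $(\neg_r P);\mathit{true}_r = \neg_r P$;
- (C2) $Q$ does not mention $st'$;
- (C3) in **NCSP** only, none of $P,Q,R$ mentions $ref$, and $R$ does not mention $ref'$.

It is *productive* if $R \subseteq (tr < tr')$, that is, if $R$ is **R4** healthy.

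Equation (1) is the usual definition written out (Appendix A). Conditions (C1)–(C3) are the standing conventions on contracts ([1, §§2, 4] and [2, §2.3]). In particular, (C1) says that $P$ is prefix closed and ignores $st'$ and $r'$.

We put $\mathbf{Skip} \triangleq [\mathit{true}_r \mid \mathit{false} \mid U]$. In **NSRD**, $U \triangleq \mathbb{I}_r$. In **NCSP**, where termination leaves the refusals unconstrained, $U \triangleq (tr' = tr \land st' = st)$.

**Definition 2.2 (While Loop).** For a contract $C$, the loop $\mathbf{while}\ b\ \mathbf{do}\ C$ is the weakest healthy fixed-point of
$$F(X) \triangleq (C;X) \lhd b \rhd \mathbf{Skip}.$$

## 3 Linking Contracts and Linear Equations

In this section we calculate how a contract acts on an unknown continuation, and solve the kind of equation that results. Only the following property of the continuation is needed.

**Definition 3.1.** A relation $X$ is *proper* if $X \subseteq \mathit{true}_r$ and $(\neg run \land X) = \mathbf{Miracle}$. Its *running part* is $X^\circ \triangleq X[\mathit{true},\mathit{false}/ok,wait]$.

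Contracts are proper, and so is every healthy relation (Appendix A). A proper relation is determined by its running part, since $X = \mathbf{Miracle} \lor (run \land X^\circ)$.

**Lemma 3.2 (Continuation).** *If $C = [P \mid Q \mid R]$ is a contract and $X$ is proper, then $C;X$ is proper and*
$$(C;X)^\circ = \neg_r P \lor (qui' \land Q) \lor R;X^\circ .$$

*Proof.* We compose each disjunct of (1) with $X$.

- *Divergence.* We have $\mathit{true}_r;X = \mathit{true}_r$. Here $\subseteq$ is transitivity of prefix, and for $\supseteq$ we choose a divergent intermediate observation with trace $tr$. So the first disjunct of $\mathbf{Miracle}$ is unchanged. By (C1), so is $\neg_r P = (\neg_r P);\mathit{true}_r$.
- *Quiescence.* From a quiescent observation, $X$ chooses the state arbitrarily and preserves everything else. The second disjunct of $\mathbf{Miracle}$ and the relation $qui' \land Q$ both imply $qui'$ and, using (C2), do not mention $st'$. So both are unchanged.
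- *Termination.* Since $R$ does not mention $ok'$ or $wait'$, we have $(run' \land R);X = R;X^\circ$.

Hence $C;X = \mathbf{Miracle} \lor \big(run \land (\neg_r P \lor (qui' \land Q) \lor R;X^\circ)\big)$, which implies $\mathit{true}_r$. ∎

The lemma also shows that $\mathbf{Skip}$ is a unit for contracts, and that every contract is healthy. These two routine checks are in Appendix A.

**Lemma 3.3 (Arden's Rule).** *Let $A$ be a reactive relation, and let $B$ and $Y$ be relations that do not mention $ok$ or $wait$.*

1. *$A^\star;B = B \lor A;(A^\star;B)$. Moreover, if $B \lor A;Y \subseteq Y$, then $A^\star;B \subseteq Y$.*
2. *If $A \subseteq (tr < tr')$, $Y \subseteq \mathit{true}_r$, and $Y = B \lor A;Y$, then $Y = A^\star;B$.*

*Proof.* By distributivity, $A^\star;B = B \lor A;B \lor A^2;B \lor \cdots$, which gives the equation in part 1. If $B \lor A;Y \subseteq Y$, then each of these disjuncts is contained in $Y$, by induction.

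For part 2, repeated substitution gives, for every $n \ge 1$,
$$Y = B \lor A;B \lor \cdots \lor A^{n-1};B \lor A^n;Y .$$
The last disjunct forces $tr'$ to have length at least $n$. Given a pair of observations satisfying $Y$, take $n$ greater than the length of its $tr'$. The pair then satisfies one of the other disjuncts. So $Y \subseteq A^\star;B$, and part 1 gives the converse. ∎

Arden's rule does not apply to the loop body itself. Even a productive contract may wait or diverge without an event, and it always passes a quiescent observation on with the same trace. Lemma 3.2 removes all such behaviour from the coefficient of the unknown.

## 4 While Loops and Reactive Invariants

We can now prove the main theorem.

**Theorem 4.1 (Loop Calculation; [1, Theorem 6.3]).** *Let $C = [P \mid Q \mid R]$ be a productive contract over finite sequence traces, and let $A \triangleq [b];R$. Then*
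$$\mathbf{while}\ b\ \mathbf{do}\ C \;=\; \big[\, A^\star \mathbin{\mathbf{wp}_r} (b \Rightarrow P) \;\big|\; A^\star;[b];Q \;\big|\; A^\star;[\neg b];U \,\big].$$
*Moreover, this is the only proper fixed-point of $F$.*

*Proof.* Write $W = [W_1 \mid W_2 \mid W_3]$ for the right-hand side, and put
$$B_1 \triangleq b \land \neg_r P, \qquad B_2 \triangleq b \land Q, \qquad B_3 \triangleq \neg b \land U,$$
$$B \triangleq B_1 \lor (qui' \land B_2) \lor (run' \land B_3).$$
By definition, $\neg_r W_1 = A^\star;B_1$, $W_2 = A^\star;B_2$, and $W_3 = A^\star;B_3$. These inherit (C1), (C2), and the condition on $ref'$ from their last factors. In **NCSP** they do not mention $ref$, since neither $A$ nor any $B_i$ does. So $W$ is a contract, and hence healthy. By (1) and distributivity,
$$W^\circ = A^\star;B. \tag{2}$$

Let $X$ be proper. By Lemma 3.2, $F(X)$ is proper, and
$$F(X)^\circ = \big(\neg_r P \lor (qui' \land Q) \lor R;X^\circ\big) \lhd b \rhd (run' \land U) = B \lor A;X^\circ .$$
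Therefore
$$X = F(X) \iff X^\circ = B \lor A;X^\circ. \tag{3}$$

Productivity gives $A \subseteq (tr < tr')$. By Lemma 3.3, the right-hand side of (3) holds exactly when $X^\circ = A^\star;B$. By (2), this means $X = W$. ∎

The three components correspond to the three things that can happen after finitely many completed iterations: the body diverges, the body waits, or the loop exits.

The trailing $U$ is left implicit in [1]. In **NSRD** it is the unit and can be deleted. In **NCSP** it only frees $ref'$ on termination, as it must, since the loop is $\mathbf{Skip}$ when $b$ is false.

**Example 4.2.** In **NCSP**, take $b = \mathit{true}$ and the body that performs one event $a$:
$$C = [\,\mathit{true}_r \mid tt = \langle\rangle \land a \notin ref' \mid tt = \langle a \rangle \land st' = st\,].$$
Among arbitrary relations, both $\mathit{true}$ and $\mathit{false}$ solve $X = C;X$. The only proper solution is
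$$[\,\mathit{true}_r \mid (\exists n \bullet tt = \langle a \rangle^n) \land a \notin ref' \mid \mathit{false}\,].$$
It never diverges or terminates, and always offers another $a$.

The invariant rule follows by comparing components.

**Corollary 4.3 (Reactive Invariants; [1, Theorem 6.4]).** *Let $C$ and $A$ be as in Theorem 4.1. Let $I_1, I_2, I_3$ be reactive relations, where in **NCSP** the relation $I_3$ does not mention $ref'$, and let $[I_1 \mid I_2 \mid I_3]$ be given by (1). Suppose that:*

1. *$A^\star \mathbin{\mathbf{wp}_r} (b \Rightarrow P) \sqsubseteq I_1$;*
2. *$I_2 \sqsubseteq [b];Q$ and $I_2 \sqsubseteq A;I_2$;*
3. *$I_3 \sqsubseteq [\neg b]$ and $I_3 \sqsubseteq A;I_3$.*

*Then $[I_1 \mid I_2 \mid I_3] \sqsubseteq \mathbf{while}\ b\ \mathbf{do}\ C$.*

*Proof.* The first assumption gives $\neg_r W_1 \subseteq \neg_r I_1$. By Lemma 3.3(1), the other two give $W_2 \subseteq I_2$ and $W_3 \subseteq I_3;U = I_3$. So $W \subseteq [I_1 \mid I_2 \mid I_3]$ by (1). ∎

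The Kleene star form of the loop, an intermediate stage in [1], is now a consequence of uniqueness. Its tests and star are those of the theory of contracts:
$$\langle b \rangle \triangleq \mathbf{Skip} \lhd b \rhd \mathbf{Miracle} = [\mathit{true}_r \mid \mathit{false} \mid b \land U], \qquad K^{\circledast} \triangleq \mathbf{Skip} \lor K \lor K^2 \lor \cdots$$

**Corollary 4.4 (Star Form; [1, Theorem 6.2]).** *For $C$ as in Theorem 4.1,*
$$\mathbf{while}\ b\ \mathbf{do}\ C = (\langle b \rangle;C)^{\circledast};\langle \neg b \rangle .$$

*Proof.* Call the right-hand side $V$. Since $\mathbf{Skip}$ is a unit for contracts and $\mathbf{Miracle};X = \mathbf{Miracle}$ for proper $X$, we have $V = \bigvee_n V_n$, where
$$V_0 = \langle \neg b \rangle, \qquad V_{n+1} = \langle b \rangle;C;V_n = (C;V_n) \lhd b \rhd \mathbf{Miracle}.$$
Here each $V_n$ is proper, by induction with Lemma 3.2, and so $V$ is proper. Every proper relation contains $\mathbf{Miracle}$, and hence
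$$V = \langle \neg b \rangle \lor \big((C;V) \lhd b \rhd \mathbf{Miracle}\big) = (C;V) \lhd b \rhd \mathbf{Skip} = F(V).$$
Theorem 4.1 now identifies $V$ with the loop. ∎

## 5 Loops without Productivity

Productivity and the finiteness of traces entered only in the last step of the proof of Theorem 4.1. We can therefore use (2) and (3) to calculate the loop for any body and any *trace algebra* [3].

A trace algebra is a cancellative monoid in which $xy = \varepsilon$ implies $x = \varepsilon$. Its prefix order has $x \le y$ when $y = xz$ for some $z$, and this $z$ is $y - x$.

**Definition 5.1.** For a reactive relation $A$, the relation $\Omega_A$ holds when there is an infinite sequence $(tr_i, st_i, r_i)_{i \ge 0}$ such that the first term is $(tr, st, r)$, consecutive terms are related by $A$, and $tr_i \le tr'$ for all $i$.

Thus $\Omega_A$ says that infinitely many iterations fit within the observed trace.

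**Theorem 5.2.** *Let $C = [P \mid Q \mid R]$ be any contract over any trace algebra, and define $A, W_1, W_2, W_3$ as in Theorem 4.1 and its proof. Then*
$$\mathbf{while}\ b\ \mathbf{do}\ C = [\,W_1 \land \neg_r \Omega_A \mid W_2 \mid W_3\,].$$

*Proof.* The relation $\Omega_A$ implies $\mathit{true}_r$. Cancelling the common prefix $tr$ from $tr'$ and all the $tr_i$ shows that it is reactive. It satisfies $\Omega_A;\mathit{true}_r = \Omega_A$, and it does not mention $ref$ if $A$ does not. So the right-hand side is a contract, and by (2) its running part is $A^\star;B \lor \Omega_A$.

Removing or adding the first term of a sequence shows that $\Omega_A = A;\Omega_A$. By Lemma 3.3(1) and (3), this contract is therefore a fixed-point of $F$.

Let $X$ be any proper fixed-point, and put $Z \triangleq X^\circ \land \neg(A^\star;B)$. A pair in $Z$ is not in $B$, so by (3) it consists of an $A$-step followed by a pair in $X^\circ$. The latter pair is not in $A^\star;B$, since otherwise the original pair would be. Hence $Z \subseteq A;Z$.

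Starting from a pair in $Z$, we can thus choose an infinite sequence of $A$-steps whose terms are all related by $Z$ to the same final observation. Since $Z \subseteq \mathit{true}_r$, their traces are all prefixes of $tr'$. So $Z \subseteq \Omega_A$, that is, $X^\circ \subseteq A^\star;B \lor \Omega_A$. The displayed contract is therefore the weakest healthy fixed-point. ∎

By (1), a contract determines its precondition: consider a running initial observation and a divergent later one. So the formula of Theorem 4.1 holds exactly when $\Omega_A \subseteq \neg_r W_1$. In particular, it holds for productive bodies whenever no trace has an infinite strictly increasing chain of prefixes.

**Example 5.3.** Neither assumption of Theorem 4.1 can simply be dropped. Take $b = \mathit{true}$.

For the unproductive body $\mathbf{Skip}$, we have $\Omega_A = \mathit{true}_r$. The loop is $\mathbf{Chaos} = [\mathit{false} \mid \mathit{false} \mid \mathit{false}]$, whereas $W = \mathbf{Miracle}$. The triple $(\mathit{true}_r, \mathit{false}, \mathit{false})$ also meets the three numbered conditions of Corollary 4.3. So that rule needs productivity too, which in [1] it inherits tacitly from the loop theorem.

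Over the trace algebra $(\mathbb{R}_{\ge 0}, +, 0)$, the body $[\mathit{true}_r \mid \mathit{false} \mid tt > 0 \land st' = st]$ is productive, and again $W = \mathbf{Miracle}$. However, steps of duration $tt/2, tt/4, \dots$ show that $\Omega_A = (tt > 0)$. The loop diverges as soon as any time has passed.

## 6 Conclusion

We have derived the loop theorem of Foster et al. for productive bodies and finite traces from one case analysis and Arden's rule. The same reduction identifies the extra divergences that arise without those assumptions. Our proofs, unlike those of [1], have not been mechanised.

The contract theory, the notion of productivity, and the statements of Theorem 4.1 and its two corollaries are due to Foster and his coauthors [1–3]. Lemma 3.2 is related to their sequential composition law. It differs in leaving the second operand as an arbitrary proper relation, so that the unknown in the loop equation need not be decomposed into a contract.

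Lemma 3.3 and its proof are the classical argument for language equations, due to Arden [5] and used as an inference rule by Salomaa [6]. Its first part consists of the unfold and induction laws of Kleene algebra [7]. Reasoning by trace length also underlies Hoare and He's theorem [4], which covers general guarded recursion. A while loop needs only the linear case.

Separating a computation into a part that ignores its continuation and a terminating part is familiar from Möller's lazy Kleene algebra [8]. Möller [9] and Guttmann and Möller [10] treat UTP designs as matrices indexed by $ok$ and $ok'$, and the latter calculate loops of non-reactive designs. Our running part is one row of such a matrix. Theorem 5.2 has the shape of the greatest solution $a^\omega + a^\star b$ in Cohen's omega algebra [11], with $\Omega_A$ as the infinite iteration. Höfner and Möller [12] study Zeno effects in iteration algebraically.

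A natural next step is to mechanise Lemma 3.2 and equation (3) in Isabelle/UTP, and to add Theorem 5.2 to its calculational tactics.

## A UTP Theory Definitions

This appendix checks the standard facts about healthiness used above against the definitions of [1, 3]. Let $\mathbb{I}$ be the identity on whole observations, including $ok$ and $wait$. The definitions are:
$$\begin{aligned}
\mathbf{R1}(X) &\triangleq X \land \mathit{true}_r &
\mathbf{RD1}(X) &\triangleq (\neg ok \land \mathit{true}_r) \lor X \\
\mathbf{R2}_c(X) &\triangleq X[\varepsilon, tt/tr, tr'] \lhd tr \le tr' \rhd X \quad &
\mathbf{RD3}(X) &\triangleq X;\mathbb{I}_R \\
\mathbf{R3}_h(X) &\triangleq \mathbb{I}_R \lhd wait \rhd X &
\mathbf{CSP3}(X) &\triangleq \mathbf{Skip};X \\
\mathbb{I}_R &\triangleq \mathbf{RD1}((\exists st \bullet \mathbb{I}) \lhd wait \rhd \mathbb{I}) &
\mathbf{CSP4}(X) &\triangleq X;\mathbf{Skip}
\end{aligned}$$
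$$\mathbf{R}_s \triangleq \mathbf{R1} \circ \mathbf{R2}_c \circ \mathbf{R3}_h, \qquad \mathbf{NSRD} \triangleq \mathbf{RD1} \circ \mathbf{RD3} \circ \mathbf{R}_s, \qquad \mathbf{NCSP} \triangleq \mathbf{NSRD} \circ \mathbf{CSP3} \circ \mathbf{CSP4},$$
$$[P \mid Q \mid R] \triangleq \mathbf{R}_s\big(ok \land P \Rightarrow ok' \land (Q \lhd wait' \rhd R)\big).$$
Cases on $ok$ and $wait$ give $\mathbb{I}_R = \mathbf{Miracle} \lor (run \land run' \land \mathbb{I}_r)$. In particular, $\mathbb{I}_R$ is proper.

**Equation (1).** When $tr \le tr'$, the relations $P, Q, R, \mathbb{I}_R$ depend on the traces only through $tt$, so $\mathbf{R2}_c$ has no effect. From a divergent observation the contract is then $\mathit{true}_r$, and from a quiescent one it is $\mathbb{I}_R$. From a running one it is $\mathit{true}_r \land (\neg P \lor (ok' \land (Q \lhd wait' \rhd R)))$. These are the three cases of (1).

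**Healthy relations are proper.** In either theory, a healthy relation has the form $(\neg ok \land \mathit{true}_r) \lor \mathbf{R}_s(Y);\mathbb{I}_R$. This implies $\mathit{true}_r$, and equals $\mathit{true}_r$ from a divergent observation. From a quiescent observation, both $\mathbf{R}_s(Y)$ and $\mathbb{I}_R$ choose the state arbitrarily and preserve everything else, and so does their composition.

**Contracts are healthy, with unit Skip.** Let $C = [P \mid Q \mid R]$ be a contract. By inspection of (1), it is fixed by $\mathbf{R1}$, $\mathbf{R2}_c$, $\mathbf{R3}_h$, and $\mathbf{RD1}$. We also have $R;\mathbb{I}_r = R;U = R$ and $U;C^\circ = C^\circ$, using (C3) in **NCSP**. Lemma 3.2, whose proof does not use healthiness, then gives
$$C;\mathbb{I}_R = C;\mathbf{Skip} = \mathbf{Skip};C = C.$$
So $C$ is fixed by every component of the healthiness condition of its theory.
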